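# Reducing Undirected Capacitated Network Design to a Single Demand Pair

Claude

*Autonomous unpublished manuscript*

**Abstract**

An instance of *capacitated network design* is an undirected multigraph with $m$ edges, each having a cost and an integer capacity, together with $k$ pairs of vertices having integer demands of at most $D$. The task is to buy a cheapest set of edges in which the minimum cut between each pair meets its demand. Serving the pairs one at a time can lose a factor of $\Omega(k)$, even if each is served optimally.

We show that $O(\log^2(2k)\log(2D))$ single-pair problems suffice. Each has $O(km)$ edges, polynomially bounded capacities, and an optimum at most four times that of the original instance. Hence an $\alpha(M)$-approximation for the single-pair problem on general $M$-edge multigraphs, with $\alpha$ nondecreasing, gives an $O(\alpha(O(km))\log^2(2k)\log(2D))$-approximation for arbitrary demand pairs. The reduction is deterministic and takes polynomial time.

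In particular, when capacities and demands are written in unary, the general problem can be approximated within every fixed positive power of the input size if and only if the single-pair problem can. The same equivalence holds with directed fixed charge flow.

## 1 Introduction

An operator who reinforces a pipeline or a communication network seldom has just one connection to protect. Many pairs of sites need protection at different levels, and one well-placed link may serve many of them. This paper asks how much of the difficulty of network design comes from that sharing, and how much is already present for one pair.

The *capacitated network design problem* is given by an undirected multigraph $G=(V,E)$ with $n$ vertices and $m$ edges, costs $c(e)\ge0$, and positive integer capacities $u(e)$. There are $k$ pairs of vertices, each with a positive integer demand of at most $D$. A set $S\subseteq V$ *separates* a pair if it contains exactly one of its vertices. Let $f(S)$ be the largest demand of a pair separated by $S$, or $0$ if there is none. For $F\subseteq E$, let $d_F(S)$ be the total capacity of the edges of $F$ with exactly one end in $S$. The problem is

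$$\min\{\,c(F)\ :\ F\subseteq E,\quad d_F(S)\ge f(S)\ \text{ for all } S\subseteq V\,\}.$$

We assume that the instance is feasible and has no isolated vertices, and we write $\mathrm{OPT}$ for its optimal value. The *single-pair problem* is the case $k=1$. Its directed version is the *pure fixed charge flow problem*.

A single-pair algorithm can be run on each pair in turn, but this fails even on a cyclic multigraph. Take a path $s_1,t_1,s_2,t_2,\dots,s_k,t_k$ of free edges, with capacity 2 on each $s_it_i$ and capacity 1 on each $t_is_{i+1}$. Give each pair $\{s_i,t_i\}$ demand 3 and a parallel edge of capacity 1 and cost 1. Close the cycle with an edge of capacity 1 and cost 2. That last edge serves every pair. Yet each pair prefers its own parallel edge, even when earlier purchases are free, for a total cost of $k$.

**1.1 Previous Work.** With unit capacities, Jain [10] gives a 2-approximation for arbitrary demands. With general capacities, Goemans et al. [9] obtain a ratio of $O(\min\{m,D\})$. Carr, Fleischer, Leung and Phillips [2] introduce the knapsack cover inequalities and obtain the ratio $\beta(G)+1$, where $\beta(G)$ is the size of a largest bond of the underlying simple graph. They also model fixed charge flow between two vertices as a network design problem. Our reduction goes in the opposite direction.

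Chakrabarty, Chekuri, Khanna and Korula [3] give an $O(\log n)$-approximation when every pair of vertices has the same demand. They also show that the knapsack cover relaxation has integrality gap $\Omega(n)$ for one pair. On the strength of this and other negative results, they suggest that the single-pair case "may capture the essential difficulty" of the general problem. That case is hard to approximate within $2^{\log^{1-\epsilon}n}$ for every fixed $\epsilon>0$, unless NP has quasi-polynomial-time algorithms. This holds in directed graphs [3, 6] and in undirected graphs [4]. We know of no earlier reduction of the general problem to this case that improves on treating the pairs separately.

Several of our tools have precedents. Our measure of progress is the subpartition bound from Frank's work on connectivity augmentation [8], and Lemma 2.1 is his min-max relation. Our classes of cuts play the role of the families of violated sets around a core in the work of Fakcharoenphol and Laekhanukit [7] and Nutov [11]. Those papers raise connectivity by one unit at a time, whereas we must gain a fraction of a possibly large shortfall. Shortening paths until they meet is the idea behind the prefix decomposition of Chuzhoy and Khanna [5]. We carry it out with fractional stable matchings [1, 12].

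**1.2 Our results.** We prove the following.

THEOREM 1.1. *There is a deterministic polynomial-time algorithm for undirected capacitated network design, with integer capacities and demands, that makes $O(\log^2(2k)\log(2D))$ calls to a single-pair solver and has these properties.*

1. *Each call is an undirected single-pair instance with $O(kn)$ vertices and $O(km)$ edges. Its capacities and demand are integers of magnitude $O((km)^3)$, and its optimal value is at most $4\,\mathrm{OPT}$.*
2. *If every call returns a feasible solution, the algorithm returns a feasible solution that costs at most the sum of their costs.*

*Thus, for nondecreasing $\alpha$, an $\alpha(M)$-approximation for single-pair instances with $M$ edges gives an $O(\alpha(O(km))\log^2(2k)\log(2D))$-approximation for the general problem.*

This confirms the suggestion of [3] in the following sense.

COROLLARY 1.2. *Write capacities and demands in unary, and let $N$ be the input size. Consider undirected capacitated network design, its single-pair case, and pure fixed charge flow. If one of these problems has a polynomial-time $O(N^\epsilon)$-approximation for every fixed $\epsilon>0$, then all three do.*

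Theorem 1.1 transfers approximation guarantees and does not by itself supply one. It enlarges the graph by a factor of $O(k)$, so it need not preserve the exponent of a polynomial ratio. It also does not preserve properties such as planarity. The number of calls is polylogarithmic in $n$ when $D$ is at most quasi-polynomial in $n$.

Section 2 measures the unmet demand by a covering program. Averaging optimal covers for two nearby demand levels sorts the critical cuts into classes, and the demands within each class can be ordered along a line. Section 3 uses this order to represent a whole class by one flow network. It then joins the networks so that flows of different classes can stop when they meet, which prevents an edge from being paid for many times. Section 4 iterates the construction.

## 2 The Structure of the Unmet Demand

Throughout this section, $F$ is the set of edges already bought. For $y\in\mathbb R^V$ we write $y(S)=\sum_{v\in S}y(v)$.

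**2.1 Covers and subpartitions.** The function $f$ is *skew supermodular* [8, 10]. This means that for all $X,Y\subseteq V$,

$$f(X)+f(Y)\le\max\{f(X\cap Y)+f(X\cup Y),\ f(X\setminus Y)+f(Y\setminus X)\}.$$

For a cut function, $d_F(X)+d_F(Y)$ is at least each of the two corresponding sums. So for $y\ge0$ and any constant $\theta$, the function $\sigma=d_F+y+\theta-f$ satisfies, for all $X,Y$, at least one of

$$\sigma(X)+\sigma(Y)\ \ge\ \sigma(X\cap Y)+\sigma(X\cup Y),\tag{2.1}$$

$$\sigma(X)+\sigma(Y)\ \ge\ \sigma(X\setminus Y)+\sigma(Y\setminus X)+2y(X\cap Y).\tag{2.2}$$

One minimum cut computation minimizes $d_F(S)+y(S)$ over the sets that contain some prescribed vertices and avoid others.

Let $\theta\ge0$. A *$\theta$-cover* is a vector $y\ge0$ with $y(S)\ge f(S)-d_F(S)-\theta$ for all $S$. Define

$$\Phi_F(\theta)=\max_{\mathcal A}\sum_{S\in\mathcal A}\bigl(f(S)-d_F(S)-\theta\bigr),$$

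where $\mathcal A$ ranges over families of disjoint subsets of $V$, including the empty family. Buying more edges cannot increase $\Phi_F(\theta)$.

LEMMA 2.1. (Frank [8]) *Every coordinatewise minimal $\theta$-cover $y$ has $y(V)=\Phi_F(\theta)$. A minimal $\theta$-cover below a given $\theta$-cover can be found in polynomial time.*

*Proof.* Clearly $y(V)\ge\Phi_F(\theta)$. Put $\sigma=d_F+y+\theta-f\ge0$. By minimality, the sets with $\sigma=0$ cover the support of $y$. Choose a covering family of such sets with least total cardinality.

Suppose two members $X,Y$ intersect. Under (2.1) we can replace them by $X\cup Y$. Under (2.2) we have $y(X\cap Y)=0$, and we can replace them by $X\setminus Y$ and $Y\setminus X$. Either change lowers the total cardinality. So the family is disjoint, and its value is $y(V)$.

To compute a minimal cover, lower each coordinate in turn as far as possible. Only sets that separate a pair impose constraints, so each coordinate needs at most $2k$ minimum cuts. ■

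**2.2 Classes of tight sets.** Fix rational numbers $\theta\ge\Delta>0$. Until the end of Section 3 we divide capacities, demands and $\theta$ by $\Delta$, so that $\Delta=1$ and $\theta\ge1$.

Compute a minimal $(\theta-1)$-cover $y^-$, starting from the constant vector $D$. It is also a $(\theta+1)$-cover, so we can compute a minimal $(\theta+1)$-cover $y^+\le y^-$. From now on, let

$$y=\frac{y^-+y^+}{2},\qquad \mu=\frac{y^--y^+}{2},\qquad \sigma=d_F+y+\theta-f.$$

Then $0\le\mu\le y$. The covering constraints for $y^-=y+\mu$ and $y^+=y-\mu$ together say that

$$\sigma(S)\ \ge\ |\mu(S)-1|\qquad\text{for all }S\subseteq V.\tag{2.3}$$

Call $S$ *tight* if $\sigma(S)\le0.1$, and *almost tight* if $\sigma(S)\le0.2$. By (2.3), each such set carries about one unit of $\mu$.

LEMMA 2.2. *If $X$ and $Y$ are almost tight, then $\mu(X\triangle Y)\le0.4$ or $\mu(X\triangle Y)\ge1.6$.*

*Proof.* Inequality (2.3) gives

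$$\mu(X\triangle Y)=\mu(X\cup Y)-\mu(X\cap Y)\le\sigma(X\cup Y)+\sigma(X\cap Y).\tag{2.4}$$

Under (2.1) this is at most $0.4$. Under (2.2), inequality (2.3) gives

$$\mu(X\triangle Y)\ge2-\sigma(X\setminus Y)-\sigma(Y\setminus X)\ge1.6.\qquad ■$$

By the triangle inequality, $\mu(X\triangle Y)\le0.4$ is therefore an equivalence relation on the almost tight sets. We call its equivalence classes simply *classes*. By (2.3),

$$\sigma(W)\ge0.6\quad\text{whenever } W\subseteq X\setminus Y \text{ for sets } X,Y \text{ of one class.}\tag{2.5}$$

For $B\subseteq E\setminus F$, put $\sigma_B=\sigma+d_B$. A class *survives* $B$ if it contains a set $S$ with $\sigma_B(S)\le0.1$.

LEMMA 2.3. *One can choose from each class that survives $B$ a set $S$ with $\sigma_B(S)\le0.1$, so that the chosen sets are disjoint.*

*Proof.* In each surviving class choose an inclusion-minimal set among those that minimize $\sigma_B$. Let $S$ and $T$ be chosen from different classes. The function $\sigma_B$ satisfies (2.1) or (2.2) for $S,T$, and $\sigma_B\ge\sigma$. Alternative (2.1) would give $\mu(S\triangle T)\le0.2$ by (2.4). Hence

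$$\sigma_B(S\setminus T)+\sigma_B(T\setminus S)\le\sigma_B(S)+\sigma_B(T)\le0.2.$$

Both differences are thus almost tight. Also $\mu(S\cap T)=\mu(S)-\mu(S\setminus T)\le1.1-0.8=0.3$. So $S\setminus T$ is in the class of $S$, and $T\setminus S$ is in the class of $T$. The displayed inequality now shows that both differences are minimizers in their classes. Minimality gives $S\setminus T=S$. ■

Call a class *active* if it contains a tight set, and let $r$ be the number of active classes. Lemma 2.3 with $B=\emptyset$, together with (2.3), gives

$$\mu(V)\ge0.9\,r.\tag{2.6}$$

**2.3 Ordering the demands of a class.** Read each demand pair in both directions. This gives $2k$ *requests* $(s_i,t_i)$ with demands $D_i$.

A *witness* is a set $X$ together with a request, written $(s_X,t_X)$ with demand $D_X$, such that $s_X\in X$ and $t_X\notin X$. Its *slack* is $d_F(X)+y(X)+\theta-D_X$, which is at least $\sigma(X)\ge0$. A witness is *tight* if its slack is at most $0.1$. For a tight witness,

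$$f(X)\le D_X+0.1.\tag{2.7}$$

Every tight set $S$ is a tight witness for a request of demand $f(S)$, since $f(S)=0$ would give $\sigma(S)\ge\theta\ge1$.

If $X$ and $Y$ are tight witnesses for the same request, then $X\cap Y$ and $X\cup Y$ are witnesses for it with total slack at most $0.2$. By (2.4), $X$ and $Y$ lie in the same class. So each request that has a tight witness belongs to exactly one active class, and $r\le2k$. To compute this grouping, find a minimum-slack witness for each request and compare the witnesses using $\mu$.

For witnesses $X$ and $Y$, write $X\to Y$ if $s_Y\notin X$ or $t_X\in Y$.

LEMMA 2.4. *The relation $\to$ has no directed cycle on the tight witnesses of one class.*

*Proof.* Any two witnesses $X,Y$ of the class, each of slack at most $0.2$, satisfy

$$f(X\setminus Y)+f(Y\setminus X)<D_X+D_Y-0.1.\tag{2.8}$$

Otherwise $\sigma(X\setminus Y)+\sigma(Y\setminus X)\le0.5$, contrary to (2.5). The relation has no loops, and we exclude longer cycles in four steps.

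*Step 1: There is no cycle of length two.* Suppose that $X\to Y$ and $Y\to X$ for tight witnesses $X,Y$. Consider first the case $s_Y\notin X$, $s_X\notin Y$ and the case $t_X\in Y$, $t_Y\in X$. In each, one difference separates the request of $X$ and the other separates that of $Y$. This contradicts (2.8).

Otherwise, by symmetry, $s_Y\notin X$, $t_Y\in X$, $s_X\in Y$ and $t_X\notin Y$. Both differences then separate the request of $Y$. Moreover $D_X\le f(Y)\le D_Y+0.1$ by (2.7). This again contradicts (2.8).

Thus $X\to Y$ implies $s_X\in Y$ and $t_Y\notin X$. By submodularity of $d_F+y$, we obtain the following rule.

> (∗) If $X\to Y$ for tight witnesses of the class, then $X\cap Y$ is a witness for the request of $X$, and $X\cup Y$ is a witness for the request of $Y$. Each has slack at most $0.2$.

Both new sets belong to the class, since they differ from $X$ only within $X\triangle Y$.

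*Step 2: If $X,Y,Z$ are tight witnesses of the class with $t_X\in Y$ and $t_Y\in Z$, then $X\to Z$.* Suppose first that $Z\to X$. By (∗), $X\cup Z$ is a witness for the request of $X$. It contains $t_Y$, while $Y$ contains $t_X$. So $X\cup Z$ and $Y$ violate (2.8).

Suppose next that neither $Z\to X$ nor $X\to Z$. Then $s_X,s_Z\in X\cap Z$ and $t_X,t_Z\notin X\cup Z$. By (2.7), $D_Z\le D_X+0.1$. The set $Y\setminus Z$ separates the request of $X$, and $Z\setminus Y$ separates that of $Y$. So $Y$ and $Z$ violate (2.8).

*Step 3: Simplifying a cycle.* Take a shortest cycle, if there is one. Call a step $X\to Y$ a *$t$-step* if $t_X\in Y$. By Steps 1 and 2, no two $t$-steps are consecutive.

For each $t$-step $X\to Y$, replace its two witnesses by $X\cap Y$, with the request of $X$. By (∗), we get a cyclic sequence $X_1,\dots,X_q$ of witnesses of the class, each of slack at most $0.2$, with $s_{X_{j+1}}\notin X_j$ for all $j$ modulo $q$.

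*Step 4: No such sequence exists.* Take a shortest one. Then $q\ge2$, and $s_{X_{j+1}}\in X_l$ for every $l\ne j$. Put

$$W_j=\Bigl(\bigcap_{l\ne j}X_l\Bigr)\setminus X_j.$$

This set contains $s_{X_{j+1}}$ and lies in $X_{j+1}\setminus X_j$. It is therefore a witness for the request of $X_{j+1}$, and $y(W_j)\le y(X_{j+1})$.

The sets $W_j$ are disjoint. An edge between $W_j$ and $W_l$, for $j\neq l$, crosses both $X_j$ and $X_l$. An edge from $W_j$ to a vertex outside all the $W_l$ crosses at least one of $X_1,\dots,X_q$. Hence $\sum_jd_F(W_j)\le\sum_jd_F(X_j)$.

The total slack of the $W_j$ is thus at most $0.2q$. By (2.5) it is at least $0.6q$, a contradiction. ■

For each request $i$ of an active class, create two *events*, called *open $i$* and *close $i$*. A *gap* in a linear order of the events is a position between consecutive events, before the first, or after the last.

COROLLARY 2.5. *The events of an active class can be ordered in polynomial time so that every tight witness $X$ of the class has a gap with these properties.*

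1. *The request of $X$ opens before the gap and closes after it.*
2. *If $i$ opens before the gap, then $s_i\in X$.*
3. *If $i$ closes after the gap, then $t_i\notin X$.*

*Proof.* Let $\mathrm{Before}(X)$ consist of the opening of the request of $X$ and all events *close $i$* with $t_i\in X$. Let $\mathrm{After}(X)$ consist of the closing of the request of $X$ and all events *open $i$* with $s_i\notin X$. It suffices to place $\mathrm{Before}(X)$ ahead of $\mathrm{After}(X)$ for every $X$.

The sets $\mathrm{After}(X)$ and $\mathrm{Before}(Y)$ intersect only if $X\to Y$. A cycle of these precedence constraints would therefore contradict Lemma 2.4. For two given events, one minimum cut per request decides whether some tight witness forces the first ahead of the second. We then sort topologically. ■

## 3 The Single-Pair Instance

We first work with *mixed networks*, which have free directed arcs and purchasable undirected edges. Section 3.3 removes the arcs. Fix an optimal solution $F^*$ of the original instance.

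**3.1 One class.** The order of Corollary 2.5 lets one network represent all the tight sets of a class, although their demands may differ widely.

LEMMA 3.1. *For each active class, one can construct in polynomial time a directed network $\Gamma$ whose nodes are $V$, the events of the class, a source $a$ and a sink $z$. It has the following properties.*

1. *For every tight set $S$ of the class, some $a$–$z$ cut of capacity $\sigma(S)$ has source side $U$ with $U\cap V=S$.*
2. *With the edges of $F^*\setminus F$ added, $\Gamma$ carries one unit of flow from $a$ to $z$.*

*Proof.* Make a directed path from $a$ through the events, in order, to $z$. Its arcs correspond to gaps. Let $D(g)$ be the largest demand of a request that opens before gap $g$ and closes after it, or $0$ if there is none. Give the arc at $g$ capacity $D+\theta-D(g)$. Then add:

- an infinite arc opposite to each arc of the path;
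- infinite arcs from *open $i$* to $s_i$ and from $t_i$ to *close $i$*;
- two opposite arcs of capacity $u(e)$ for each $e\in F$;
- an arc of capacity $y(v)$ from each $v\in V$ to $z$.

The source side of a finite cut consists of the path up to some gap $g$ and a set $S\subseteq V$. The cut is finite exactly when $S$ satisfies conditions 2 and 3 of Corollary 2.5 at $g$. In that case $D(g)\le f(S)$, and the capacity is

$$D+\theta-D(g)+d_F(S)+y(S)\ \ge\ D+\sigma(S)\ \ge\ D.$$

So there is a flow of value $D$. Let $\Gamma$ be its residual network. Passing to $\Gamma$ lowers the capacity of every finite $a$–$z$ cut by exactly $D$.

If $S$ is a tight set of the class, apply Corollary 2.5 to $S$ as a witness for a request of demand $f(S)$. The resulting gap has $D(g)=f(S)$, which proves property 1.

After $F^*\setminus F$ is added, every finite cut has capacity at least $\theta-f(S)+d_{F\cup F^*}(S)\ge\theta\ge1$. This proves property 2. ■

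**3.2 Many classes.** Let $\Gamma_1,\dots,\Gamma_r$ be the networks of the active classes. Solving them separately might pay for an edge of $F^*$ as many as $r$ times. We combine them into a mixed network $\mathcal N$ with source $s$, sink $t$ and demand $r$.

For each $j$, take a *forward copy* of $\Gamma_j$, with nodes $v_j^+$. Also take a *backward copy*, with nodes $v_j^-$, in which every arc is reversed. Each of these $2r$ copies receives its own purchasable copy of every edge in $E\setminus F$, with the original cost and capacity. Finally add:

- arcs $s\to a_j^+$ and $a_j^-\to t$ of capacity 1;
- infinite arcs $z_j^+\to z_j^-$;
- infinite *transfer arcs* $v_j^+\to v_l^-$ for all $v\in V$ and $j\ne l$.

To bound the optimum of $\mathcal N$, we use the existence of fractional stable matchings.

THEOREM 3.2. (Aharoni and Fleiner [1]; see also Tan [12]) *Suppose that each vertex of a finite loopless multigraph ranks its incident edges linearly. Then there are edge weights $x\ge0$, of total at most 1 at each vertex, with the following property. Every edge $e$ has an end at which the edges ranked at least as high as $e$ have total weight exactly 1.*

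The theorem in [1] is stated for hypergraphs. Parallel edges are covered by giving each edge a third vertex of its own.

LEMMA 3.3. *The network $\mathcal N$ has a feasible solution of cost at most $4\,\mathrm{OPT}$.*

*Proof.* For each $j$, take the unit flow of Lemma 3.1. Since the data are rational, we may assume that each of these flows consists of $q$ simple paths carrying $1/q$ each, for a common $q$. Repeated paths are regarded as distinct.

Form a multigraph whose vertices are these paths. Whenever paths $P$ and $Q$ of different classes both visit $v\in V$, join them by an edge, called a *meeting at $v$*. Each path ranks its meetings by how early it visits their vertices, breaking ties arbitrarily. Let $x$ be given by Theorem 3.2.

Consider a meeting $e$ of $P$ and $Q$ at $v$. Send $x(e)/q$ along $P$ to $v$ in its forward copy, across the transfer arc, and back along $Q$ in its backward copy. Send the same amount with $P$ and $Q$ exchanged.

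If the meetings of $P$ have total weight $x(P)$, also send $(1-x(P))/q$ along all of $P$, across the arc $z_j^+\to z_j^-$ of its class, and back along $P$.

Each path now starts $1/q$ units and ends $1/q$ units, and it carries at most $1/q$ in either copy. We have a feasible flow of value $r$.

Say that $P$ *continues past* $v$ if its meetings at or before $v$ have total weight less than 1. The step of $P$ leaving $v$ carries flow, in either copy, only in that case. Two paths of different classes cannot both continue past $v$, since their meeting at $v$ would violate Theorem 3.2.

So an edge $vw\in F^*\setminus F$ is used by at most two classes, one continuing past $v$ and one continuing past $w$. Each of them uses two copies of the edge. Buying the copies that carry flow costs at most $4c(F^*)$. ■

In the other direction, every solution of $\mathcal N$ makes progress.

LEMMA 3.4. *Suppose that a set of purchases lets $\mathcal N$ carry a flow of value $0.9r$. Let $B\subseteq E\setminus F$ consist of the edges of which some copy was bought. Then at most $11r/18$ classes survive $B$.*

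*Proof.* Suppose that $b$ classes survive. They are active, since $\sigma\le\sigma_B$. Choose disjoint sets $S_j$ for them by Lemma 2.3, and let $U_j$ be the corresponding source sides from Lemma 3.1.

Define a cut of $\mathcal N$ by placing the following nodes with $s$. For a surviving class, take $U_j$ in the forward copy and the complement of $U_j$ in the backward copy. For any other class, take none of the forward copy and all of the backward copy.

No arc $z_j^+\to z_j^-$ leaves the source side, since $z_j^+$ is not on it. No transfer arc leaves it either. Indeed, if $v_j^+$ is on the source side, then $v\in S_j$. So $v$ lies in no other $S_l$, and every $v_l^-$ with $l\ne j$ is on the source side.

A surviving class contributes at most $2\sigma_B(S_j)\le0.2$ to the cut. Every other class contributes its two unit arcs. Hence $0.2b+2(r-b)\ge0.9r$, which gives $b\le11r/18$. ■

**3.3 Removing the arcs.** Free arcs can be simulated by undirected edges. The device is standard; compare the undirected hardness proof in [4].

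LEMMA 3.5. *A single-pair instance on a mixed network with finite capacities is equivalent to an undirected single-pair instance with the same purchasable edges and at most three free edges per arc.*

*Proof.* Replace an arc $v\to w$ of capacity $2h$ by free edges $vw$, $sw$ and $vt$, each of capacity $h$, and discard loops. Consider a cut with source side $U$. These edges contribute $3h$ if $v\in U$ and $w\notin U$, and $h$ in each of the other three cases. So raising the demand by $h$ preserves the feasible sets of purchases. ■

THEOREM 3.6. *If $r\ge1$, one can construct in polynomial time an instance satisfying part 1 of Theorem 1.1. Any feasible solution of it yields a set $B\subseteq E\setminus F$, of no greater cost, that at most $11r/18$ classes survive.*

*Proof.* First we make $\mathcal N$ sparse. For each $v$, replace its transfer arcs by two directed paths of new nodes, using infinite arcs throughout. The first path is $p_1\to\dots\to p_r$, with arcs $v_j^+\to p_{j+1}$ for $j<r$ and $p_l\to v_l^-$ for all $l$. It provides exactly the transfers with $j<l$. The second path provides those with $j>l$ in the same way.

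There are at most $4k$ events in all. So the network now has $O(kn)$ nodes and $M=O(km)$ arcs and edges.

Cap every capacity at $r$ and round it up to a multiple of $1/(10M)$. The solution of Lemma 3.3 remains feasible. Rounding adds at most $0.1$ to any cut, so every feasible solution carries at least $r-0.1\ge0.9r$ in $\mathcal N$. Thus Lemma 3.4 applies to it.

Finally, multiply the capacities and the demand by $20M$ and apply Lemma 3.5. The resulting capacities and demand are integers of magnitude $O(M^2r)$. ■

## 4 The Reduction

**4.1 One call.** We return to the original units. A *step at level $\theta$ with spacing $\Delta$* builds the instance of Theorem 3.6, calls the solver, and adds $B$ to $F$. If $r=0$, it takes $B=\emptyset$.

LEMMA 4.1. *A step with $\theta\ge\Delta>0$ gives*

$$\Phi_{F\cup B}(\theta)\ \le\ \frac{43}{88}\,\Phi_F(\theta-\Delta)+\frac{45}{88}\,\Phi_F(\theta+\Delta).$$

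*Proof.* The inequality is invariant under scaling, so again take $\Delta=1$. Let $\mathcal A$ attain $\Phi_{F\cup B}(\theta)$, and let $W$ be the set of vertices it does not cover. Then

$$\Phi_{F\cup B}(\theta)=y(V)-y(W)-\sum_{S\in\mathcal A}\sigma_B(S).$$

Consider the members of $\mathcal A$ with $\sigma_B(S)\le0.1$. They are disjoint and have $\mu(S)\ge0.9$, so they lie in different surviving classes. Each has $\mu(S)\le1.1$. By Theorem 3.6 and (2.6), their total $\mu$-weight is at most

$$1.1\cdot\frac{11}{18}\cdot\frac{\mu(V)}{0.9}\ \le\ \frac34\,\mu(V).$$

Every other member has $\sigma_B(S)>0.1$, and $\sigma_B(S)\ge\mu(S)-1$ by (2.3). Hence $11\sigma_B(S)\ge\mu(S)$. Also $y(W)\ge\mu(W)$. These members and $W$ together carry at least a quarter of $\mu(V)$, so

$$\Phi_{F\cup B}(\theta)\le y(V)-\mu(V)/44.$$

By Lemma 2.1, $y(V)$ is half the sum of $\Phi_F(\theta-1)$ and $\Phi_F(\theta+1)$, and $\mu(V)$ is half their difference. Substituting proves the claim. ■

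**4.2 Meeting all demands.** Lemma 4.1 is the recurrence of a random walk that drifts toward larger $\theta$, where $\Phi_F$ vanishes. We apply it repeatedly on a grid of levels.

*Proof of Theorem 1.1.* Put $\rho=43/45$ and $\gamma=\sqrt{43\cdot45}/44<1$. Let $L$ and $T$ be the least positive integers with

$$\rho^L\le\frac1{16k},\qquad \gamma^T\rho^{-L/2}\le\frac1{16k}.$$

Both are $O(\log(2k))$.

Start with $F=\emptyset$ and work in phases. At the start of a phase, compute the largest shortfall $R=\max_S(f(S)-d_F(S))$ using $k$ minimum cuts. If $R=0$, return $F$. Otherwise set $\Delta=R/(2L)$. A *sweep* performs one step with spacing $\Delta$ at each of the levels $\Delta,2\Delta,\dots,(2L-1)\Delta$. The phase consists of $T$ sweeps.

Write $\varphi_j=\Phi_F(j\Delta)$ for the current $F$. A set with a positive contribution to $\varphi_j$ contains a vertex of some demand pair, so $\varphi_j\le2kR$. Also $\varphi_{2L}=0$. We claim that after $\tau$ sweeps,

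$$\varphi_j\ \le\ 2kR\bigl(\rho^{\,j}+\gamma^{\tau}\rho^{\,j/2-L}\bigr)\qquad(0\le j\le2L).\tag{4.1}$$

This holds for $\tau=0$, and it always holds for $j=0$ and $j=2L$. For the other levels it follows by induction on $\tau$, using Lemma 4.1, the fact that no $\varphi_j$ ever increases, and the identities

$$\frac{43}{88}\rho^{-1}+\frac{45}{88}\rho=1,\qquad \frac{43}{88}\rho^{-1/2}+\frac{45}{88}\rho^{1/2}=\gamma.$$

Taking $\tau=T$ and $j=L$ in (4.1) gives $\Phi_F(R/2)\le R/4$. Applied to families with one member, this says that $f(S)-d_F(S)\le3R/4$ for every $S$.

The largest shortfall is an integer and is initially at most $D$. So there are $O(\log(2D))$ phases, each making fewer than $2LT$ calls. Theorem 3.6 gives the stated properties of the calls and the bound on the cost. Each step uses polynomially many minimum cut and flow computations on rationals of polynomial length. ■

**4.3 Fixed Charge Flow.** It remains to compare the three problems of Corollary 1.2.

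*Proof of Corollary 1.2.* The undirected single-pair problem reduces to pure fixed charge flow by replacing each edge with two opposite arcs of the same cost and capacity. An acyclic flow uses at most one of the two, so the optimum is unchanged.

Conversely, replace a purchasable arc $v\to w$ by a free arc from $v$ to a new vertex, followed by a purchasable edge from that vertex to $w$. Give both the capacity of the arc, and give the edge its cost. Double all capacities and the demand, and apply Lemma 3.5. Both reductions preserve costs and increase the unary input size only polynomially.

The single-pair problem is a special case of the general one. In the remaining direction, $k$, $m$ and $D$ are at most $N$. So Theorem 1.1 makes $O(\log^3N)$ calls, each of unary size $N^{O(1)}$. An $O(N^{\epsilon})$-approximation for one pair therefore gives an $N^{O(\epsilon)}\cdot O(\log^3N)$-approximation for the general problem, and $\epsilon>0$ is arbitrary. ■
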